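\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathcal{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ct}{\operatorname{ct}}
\newcommand{\tM}{\tau_{\mathrm{Met}}}
\newcommand{\tH}{\tau_{\mathrm{HB}}}
\newcommand{\tR}{\tau_{\mathrm{RT}}}
\newcommand{\DM}{\mathcal{D}_{\mathrm{Met}}}
\newcommand{\DHB}{\mathcal{D}_{\mathrm{HB}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp Relaxation Times for the Diaconis--Sturmfels Chains\\
on Two-Way Contingency Tables}
\author{Claude}
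\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Metropolis and heat-bath chains of Diaconis and Sturmfels sample the Fisher--Yates distribution on contingency tables by updating a uniformly chosen $2\times2$ submatrix. Simper bounded the relaxation time of the Metropolis chain by comparison with random transpositions, leaving a gap equal to the fourth power of the largest possible entry. This paper closes the gap. For two-way tables of every size and with all row and column sums, the relaxation times of both chains are determined up to a universal constant factor, by explicit formulas in the expected cell counts. The lower bounds come from a single entry of the table, the one in the largest row and column. The matching upper bounds use the orthogonal polynomials of the Fisher--Yates distribution and an identity between $2\times2$ and $3\times3$ determinants.
\end{abstract}

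\section{Introduction}

Exact tests of independence compare an observed contingency table with a random table having the same margins. Let $\lambda=(\lambda_1\ge\dots\ge\lambda_I)$ and $\mu=(\mu_1\ge\dots\ge\mu_J)$ be partitions of $n$, with $I,J\ge2$ throughout. Write $\T_{\lambda,\mu}$ for the set of non-negative integer matrices with row sums $\lambda$ and column sums $\mu$. The null distribution is the \emph{Fisher--Yates distribution}
\[
\pi(x)=\frac{\prod_i\lambda_i!\prod_j\mu_j!}{n!}\cdot\frac1{x!},
\qquad x!:=\prod_{i,j}x_{ij}!,\qquad x\in\T_{\lambda,\mu}.
\]
Under $\pi$, the expected count in cell $(i,j)$ is $M_{ij}:=\lambda_i\mu_j/n$.

Diaconis and Sturmfels \cite{DSt} gave a general method for sampling such conditional distributions by Markov chains. Two-way tables are its basic example, and so they are the first place to ask how its efficiency depends on the data. Simper \cite{Simper} studied a different chain with stationary distribution $\pi$, induced by random transpositions on $S_n$, and found its eigenvalues. Comparing the two gave upper and lower bounds on the relaxation time of the Diaconis--Sturmfels Metropolis chain.

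This paper determines how far those bounds can be improved. The rest of this section defines the chains, states the results, and discusses earlier work.

\subsection{Three Markov Chains}

Two cells $a=(i,j)$ and $b=(k,l)$ are \emph{opposite}, written $a\sim b$, if $i\ne k$ and $j\neq l$. They span a $2\times2$ submatrix whose other cells are $a'=(i,l)$ and $b'=(k,j)$. The \emph{swap} at $(a,b)$ subtracts $1$ from the entries at $a,b$ and adds $1$ to the entries at $a',b'$.

\begin{definition}\label{def:chains}
From $x\in\T_{\lambda,\mu}$, choose two cells $a,b$ independently and uniformly. If they are not opposite, stay at $x$. Otherwise:
\begin{enumerate}[(a)]
\item The \emph{Metropolis chain} proposes the table $y$ given by the swap at $(a,b)$, and accepts it with probability $\min(1,\pi(y)/\pi(x))$. A table with a negative entry is rejected.
\item The \emph{heat-bath chain} resamples the submatrix spanned by $a,b$ from $\pi$, conditionally on all the other entries.
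\end{enumerate}
The \emph{random transpositions chain} instead chooses $(a,b)$ with probability $x_ax_b/n^2$, and makes the swap whenever $a\sim b$.
\end{definition}

All three chains are reversible with respect to $\pi$. The \emph{relaxation time} of such a chain is $\tau=1/(1-\beta_1)$, where $\beta_1$ is the second largest eigenvalue. It measures the cost of estimation: the largest possible ratio between the asymptotic variance of an average along the chain and that of an average of independent samples is $2\tau-1$. Write $\tM,\tH,\tR$ for the three relaxation times. The Metropolis chain is normalized as in \cite{Simper}, where it is called $P^M_{FY}$. Conditioning on $a\sim b$ would change $\tM$ and $\tH$ by a factor of at most $4$.

Simper showed that $\tR=n/2$. With this value, Theorem 5.4(b) of \cite{Simper} reads
\begin{equation}\label{eq:simper}
\frac{(IJ)^2}{2n}\ \le\ \tM\ \le\ \frac{(IJ)^2}{2n}\,K^4,
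\end{equation}
where $K=\min(\lambda_1,\mu_1)$ is the largest possible entry.

\subsection{Main Results}

The answer depends on two parameters, $\kappa$ and $R$:
\[
\kappa=\max(1,M_{11}),\qquad R=\frac QN,\qquad\text{where}\quad
Q=\sum_{i,j\ge2}M_{ij},\quad N=\sum_{i,j\ge2}\min(1,M_{ij}).
\]
Outside the first row and column, $Q$ is the expected number of observations, and $N$ is within a constant factor of the expected number of occupied cells. Note that
\begin{equation}\label{eq:Rrange}
1\le R\le\max(1,M_{22})\le\kappa\le K .
\end{equation}

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that, for all $n$ and all partitions $\lambda,\mu$ of $n$ with $I,J\ge2$ parts,
\begin{enumerate}[(a)]
\item $\displaystyle \frac{(IJ)^2}{2n}\,\kappa R\ \le\ \tM\ \le\ C\,\frac{(IJ)^2}{n}\,\kappa R$,
\item $\displaystyle \frac{(IJ)^2}{4n}\,\kappa\ \le\ \tH\ \le\ C\,\frac{(IJ)^2}{n}\,\kappa$.
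\end{enumerate}
\end{theorem}

Both lower bounds use the test function $x\mapsto x_{11}$. Thus, whatever the margins, the entry in the largest row and column is the slowest statistic of the table up to a constant factor.

Below, $X\lesssim Y$ means $X\le CY$ for a universal constant $C$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$.

\begin{corollary}
\begin{enumerate}[(a)]
\item Along any sequence of margins, the lower bound in \eqref{eq:simper} has the correct order if and only if $\lambda_1\mu_1=O(n)$. The upper bound has the correct order if and only if $K=O(1)$.
\item For all margins, $\tM/\tH\asymp R$.
\item If $\lambda_1,\mu_1\le n/2$, then $\tM\ge\tR/4$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from $\kappa\le\kappa R\le\kappa^2\le K^2$, and (b) is immediate. For (c), use $\kappa\ge n/(IJ)$, $Q\ge n/4$ and $N\le IJ$.
\end{proof}

\begin{example}\label{ex:equal}
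If the row sums are all equal and the column sums are all equal, then $\kappa=R=\max(1,n/(IJ))$, and so
\[
\tM\asymp n+\frac{(IJ)^2}{n},\qquad \tH\asymp IJ+\frac{(IJ)^2}{n}.
\]
For $k\times k$ tables with all margins $k$ this gives $\tM\asymp n$, where the upper bound in \eqref{eq:simper} has order $n^3$.
\end{example}

\begin{example}\label{ex:mixed}
Let $\lambda=\mu=(k,k,1^k)$ with $k\ge3$. Then $\kappa=k/3$, $Q=4k/3$ and $N=k+1$, so $\tM\asymp\tH\asymp k^4$. The two sides of \eqref{eq:simper} have orders $k^3$ and $k^7$.
\end{example}

\begin{example}
The hair and eye color data discussed in \cite{Simper} have $\lambda=(220,215,93,64)$ and $\mu=(286,127,108,71)$. The lower bound in \eqref{eq:simper} is less than $1$. Theorem \ref{thm:main} gives $\tM\ge490$, while $\tR=296$.
\end{example}

\begin{remark}
For a swap from $x$ to $y$, the random transpositions probability divided by the Metropolis probability is $(IJ/n)^2\max(x_ax_b,y_{a'}y_{b'})$. This at once improves $K^4$ to $K^2$ in \eqref{eq:simper}. For the $k\times k$ tables of Example \ref{ex:equal} the value $K^2$ is attained at the diagonal table, so comparing transition probabilities one at a time can do no better. The work in Theorem \ref{thm:main} is to replace largest possible entries by expected entries, without losing even a logarithm.
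\end{remark}

\subsection{Related Work}

The closest earlier result is \eqref{eq:simper}, proved by the comparison method of Diaconis and Saloff-Coste \cite{DSC}. We know of no earlier bounds for either Diaconis--Sturmfels chain that are sharp for all margins. For two-rowed tables, Matsui, Matsui and Ono \cite{MMO} used path coupling to obtain a chain for the Fisher--Yates distribution with mixing time $O(J^2\log n)$. In that case Theorem \ref{thm:main} gives $\tH\asymp J^2\mu_1/n$.

More is known about the random transpositions chain. Shen \cite{Shen} found cutoff profiles for decks with repeated cards. Kortchemski, Bu\v{s}i\'c and Massouli\'e \cite{KBM} proved cutoff for tables of fixed size and fixed proportions, allowing structural zeros under irreducibility assumptions. These results concern chains that select observations, whereas the Diaconis--Sturmfels chains select cells.

Swap chains for the \emph{uniform} distribution go back to Diaconis and Gangolli \cite{DG}; see \cite{CDGJM} for a bounded number of rows. For binary tables, Fu, Qin and Wang \cite{FQW} proved a spectral gap bound that holds for all margins and is tight for the worst ones. Tikhomirov and Youssef \cite{TY} obtained sharp Poincar\'e inequalities for sparse regular binary tables by comparison with random transpositions.

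Several ingredients below are borrowed. Proving a Poincar\'e inequality by solving $Lu=f$ and estimating second derivatives of $u$ is the $L^2$ method associated with Bochner and H\"ormander; see \cite{BK} for log-concave measures and \cite{BCDP} for particle systems. The operators of Section \ref{sec:shift} are the usual creation and annihilation operators, and their determinants are the Cayley operators of invariant theory \cite{Howe}. The link between random transpositions and polynomials on tables is from \cite{Simper}, and the corresponding notion of degree on $S_n$ is that of \cite{EFP}.

\subsection{Outline}

Section \ref{sec:background} writes the three chains in terms of shift operators and records the facts needed about $S_n$. Section \ref{sec:poly} proves estimates for polynomials of a given degree. Section \ref{sec:relax} combines them to prove Theorem \ref{thm:main}; the lower bounds, in Section \ref{sec:lower}, can be read independently. Section \ref{sec:future} lists some remaining questions.

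\section{Background}\label{sec:background}

This section sets up notation and collects standard facts.

\subsection{Shift Operators}\label{sec:shift}

It is convenient to treat all margins together. Let $\alpha,\beta$ be non-negative integer vectors of lengths $I,J$ with the same sum $m$, called the \emph{total}. Let $\HH_{\alpha,\beta}$ be the space of real functions on non-negative integer $I\times J$ tables that vanish outside $\T_{\alpha,\beta}$. The direct sum of these spaces carries the inner product
\[
\ip fg=\sum_x\frac{f(x)g(x)}{x!}.
\]
On $\HH_{\lambda,\mu}$ this is a constant multiple of the inner product of $\ell^2(\pi)$.

Let $\delta_a$ be the table with a single $1$, in cell $a$. The shift $D_a$ and its adjoint are
\[
(D_af)(x)=f(x+\delta_a),\qquad (D_a^*f)(x)=x_af(x-\delta_a).
\]
The $D_a$ commute with each other, and $D_a$ commutes with $D_b^*$ for $a\ne b$. As multiplication operators, $D_a^*D_a=x_a$ and $D_aD_a^*=x_a+1$. For weights $w=(w_a)$, put $X_w=\sum_aw_ax_a$ and $M_w=\sum_aw_aM_a$. Then
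\begin{equation}\label{eq:number}
\sum_aw_a\ip{D_ag}{D_ah}=\ip g{X_wh}.
\end{equation}
In particular $\sum_a\|D_ag\|^2=m\|g\|^2$ when $g$ has total $m$.

For any cells $a=(i,j)$, $b=(k,l)$, $c=(r,s)$, keep the notation $a'=(i,l)$, $b'=(k,j)$ and define
\[
A_{ab}=D_aD_b-D_{a'}D_{b'},\qquad
\Delta_{abc}=\det\begin{pmatrix}D_{ij}&D_{il}&D_{is}\\ D_{kj}&D_{kl}&D_{ks}\\ D_{rj}&D_{rl}&D_{rs}\end{pmatrix}.
\]
Then $A_{ab}=0$ unless $a\sim b$. Sums over cells are always over ordered tuples. The maps $(a,b)\mapsto(b,a)$ and $(a,b)\mapsto(a',b')$ are involutions on ordered pairs, and
\begin{equation}\label{eq:sym}
A_{ba}=A_{ab},\qquad A_{a'b'}=-A_{ab}.
\end{equation}

\subsection{Dirichlet Forms}

For a chain $P$ that is reversible with respect to $\pi$,
\begin{equation}\label{eq:var}
\tau=\sup_{f\text{ non-constant}}\frac{\Var_\pi f}{\mathcal E(f)},\qquad
\mathcal E(f)=\frac12\sum_{x,y}\pi(x)P(x,y)(f(x)-f(y))^2;
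\end{equation}
see \cite[Chapter 13]{LP}. For $a\sim b$, let $E_{ab}$ be conditional expectation under $\pi$ given the entries outside the submatrix spanned by $a,b$, and let $W_{ab}$ be multiplication by
\[
W_{ab}(x)=(1+x_a)(1+x_b)+(1+x_{a'})(1+x_{b'}).
\]
For $f\in\HH_{\lambda,\mu}$, define
\[
\DHB(f)=\sum_{a\sim b}\|f-E_{ab}f\|^2,\qquad
\DM(f)=\sum_{a\sim b}\ip{A_{ab}f}{W_{ab}^{-1}A_{ab}f}.
\]
Taking suprema over non-zero $f$ of mean zero,
\begin{equation}\label{eq:tauD}
\tH=(IJ)^2\sup_f\frac{\|f\|^2}{\DHB(f)},\qquad
\tM\le2(IJ)^2\sup_f\frac{\|f\|^2}{\DM(f)}.
\end{equation}
The first formula follows from Definition \ref{def:chains}. For the second, two tables joined by a swap have the form $x=z+\delta_a+\delta_b$ and $y=z+\delta_{a'}+\delta_{b'}$, and each unordered pair $\{x,y\}$ arises from four ordered pairs $(a,b)$. The swap is proposed with probability $2/(IJ)^2$. Finally, $f(x)-f(y)=(A_{ab}f)(z)$ and $\min(1/x!,1/y!)\ge1/(z!\,W_{ab}(z))$.

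By Cauchy--Schwarz, any family of functions $(g_{ab})$ satisfies
\begin{equation}\label{eq:flow}
\sum_{a\sim b}\ip{A_{ab}f}{g_{ab}}\le\DM(f)^{1/2}\Big(\sum_{a\sim b}\ip{g_{ab}}{W_{ab}g_{ab}}\Big)^{1/2}.
\end{equation}
As in Thomson's principle, one may think of $(g_{ab})$ as a flow and of the last sum as its energy.

\subsection{Random Transpositions and Orthogonal Polynomials}

A function in $\HH_{\alpha,\beta}$ has \emph{degree at most $d$} if it agrees on $\T_{\alpha,\beta}$ with a polynomial of degree at most $d$ in the entries. It has \emph{level $d$} if it is also orthogonal to all functions of smaller degree. Each $g$ has an orthogonal decomposition $g=\sum_dg_d$ into levels. Put
\[
L=\frac14\sum_{a,b}A_{ab}^*A_{ab}.
\]
On $\HH_{\lambda,\mu}$, the random transpositions chain is $\mathrm{Id}-2L/n^2$.

\begin{lemma}\label{lem:spec}
Let $\alpha,\beta$ have total $m$. The operator $L$ preserves level $d$ of $\HH_{\alpha,\beta}$, and its eigenvalues there lie in $[md/2,md]$. If $g\in\HH_{\alpha,\beta}$ has degree at most $d$, then
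\begin{equation}\label{eq:spec}
\sum_{a,b}\|A_{ab}g\|^2\le4md\,\|g\|^2,\qquad
\sum_{a,b,c}\|\Delta_{abc}g\|^2\le108\,md^2\|g\|^2.
\end{equation}
\end{lemma}

\begin{proof}
The case $m=0$ is trivial. Otherwise, split $\{1,\dots,m\}$ into row blocks of sizes $\alpha_i$, and also into column blocks of sizes $\beta_j$. A permutation $\omega\in S_m$ gives the table in which $x_{ij}$ counts the points $p$ of row block $i$ with $\omega(p)$ in column block $j$. This identifies $\HH_{\alpha,\beta}$, up to a constant in the norm, with the functions in $\ell^2(S_m)$ that are constant on double cosets of the two Young subgroups \cite{Simper}.

Two facts about $S_m$ are needed. First, the products of at most $d$ indicators $\mathbf 1(\omega(p)=q)$ span the sum of the isotypic components indexed by partitions $\rho$ with $\rho_1\ge m-d$ \cite{EFP}. Second, on component $\rho$, the sum of all transpositions and the sum of all $3$-cycles act as the scalars
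\[
\sum_{\square\in\rho}\ct(\square)\qquad\text{and}\qquad\sum_{\square\in\rho}\ct(\square)^2-\binom m2,
\]
where the content $\ct$ of a box is its column index minus its row index \cite{Ingram,DSh}.

Each $x_{ij}$ is a sum of indicators. Conversely, averaging a product of at most $d$ indicators over double cosets gives a multiple of a product of falling factorials of the entries, of total degree at most $d$. Hence level $d$ consists of the functions of $\HH_{\alpha,\beta}$ lying in the components with $\rho_1=m-d$.

Now let $F$ be a $t\times t$ minor of the matrix $(D_{ij})$, with $t=2$ or $3$. View a table $x$ as $m$ observations. Expanding both determinants shows that $(F^*Ff)(x)$ is computed as follows: choose $t$ observations that occupy each row and each column of the minor once, sum $f$ with signs over the permutations of their column labels, and add over the choices. For a set of $t$ observations with a repeated row or column, the signed sum is zero. So $\sum_FF^*F$ acts as the sum of the antisymmetrizers of all $t$-subsets of $\{1,\dots,m\}$, which is central.

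For $t=2$ this operator is $L$, with eigenvalue $\binom m2-\sum\ct(\square)$. Let $\rho_1=m-d$. Each row of $\rho$ has average content at most $(\rho_1-1)/2$, so the eigenvalue is at least $md/2$. The $v$th box below the first row, in reading order, has content at least $-v$. So the eigenvalue is at most $\binom m2-\binom{m-d}2+\binom{d+1}2=md$.

For $t=3$ the operator is $\frac1{36}\sum\Delta_{abc}^*\Delta_{abc}$, and we may assume $m\ge3$. Its eigenvalue is
\[
\binom m3-\binom m2+\sum_{\square\in\rho}\phi(\ct(\square)),\qquad \phi(v)=v(v-m+2).
\]
This is zero for $\rho=(m)$. Passing from $(m)$ to $\rho$ removes $d$ boxes with contents $m-d\le v\le m-1$, for which $-\phi(v)\le md$. It adds $d$ boxes with contents $|v|\le d$, for which $\phi(v)\le2md$. So the eigenvalue is at most $3md^2$.
\end{proof}

In particular, if $f\in\HH_{\lambda,\mu}$ has mean zero, the mean-zero solution of $Lu=f$ satisfies
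\begin{equation}\label{eq:inverse}
Lu_d=f_d,\qquad\|u_d\|\le\frac2{nd}\|f_d\|\qquad(d\ge1).
\end{equation}
The next lemma allows estimates to be made one level at a time.

\begin{lemma}\label{lem:band}
The operator $D_a$ does not increase degree, and $D_a^*$ increases it by at most one. Let $B$ be a linear combination of products of at most $t$ of the operators $D_a,D_a^*$. Then $\ip{g}{Bh}=0$ whenever $g,h$ have levels differing by more than $t$. If $B$ is also positive semidefinite, then
\[
\ip u{Bu}\le(2t+1)\sum_d\ip{u_d}{Bu_d}.
\]
\end{lemma}

\begin{proof}
The first statement is clear from the formulas for $D_a$ and $D_a^*$. By taking adjoints, each of these operators changes the level by at most one, which gives the second statement. For the third, expand $\ip u{Bu}$ and use $2\ip{u_d}{Bu_{d'}}\le\ip{u_d}{Bu_d}+\ip{u_{d'}}{Bu_{d'}}$ for $|d-d'|\le t$.
\end{proof}

In every application below, $t\le12$.

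\section{Estimates for Polynomials}\label{sec:poly}

This section shows that, against polynomials of degree $d$, cell counts can be replaced by their expectations at a cost controlled by $d$. It then bounds the energies of the flows used in Section \ref{sec:relax}. Call a function \emph{reduced} if it lies in a space $\HH_{\alpha,\beta}$ with $\alpha\le\lambda$ and $\beta\le\mu$ entrywise, and with total at least $n-4$.

\subsection{Cell Counts}

\begin{lemma}\label{lem:hardy}
Let $g$ be reduced, and let $0\le w_a\le1$ for all $a$.
\begin{enumerate}[(a)]
\item For each cell $a$, $\ \|D_ag\|^2\lesssim M_a\|g\|^2+\frac1n\sum_b\|A_{ab}g\|^2$.
\item If $g$ has degree at most $d$, then $\sum_aw_a\|D_ag\|^2\lesssim(M_w+d)\|g\|^2$.
\item Suppose $n\ge4$, and $g,h$ are reduced functions in the same space $\HH_{\alpha,\beta}$ of total $n-2$. If both have degree at most $d$, where $d\ge1$, then
\[
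|\ip g{(X_w-M_w)h}|\lesssim\big(\sqrt{dM_w}+d\big)\|g\|\|h\|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g\in\HH_{\alpha,\beta}$ have norm $1$ and total $m$. If $m=0$ there is nothing to prove. Otherwise $m\ge n/5$. Put
\[
t=\ip g{X_wg},\qquad M'=\frac1m\sum_{i,j}w_{ij}\alpha_i\beta_j\le5M_w.
\]
The norm $\|D_aD_bg\|^2$ equals $\ip g{x_ax_bg}$ if $a\neq b$, and $\ip g{x_a(x_a-1)g}$ if $a=b$. Therefore
\[
\sum_{i,j,k,l}w_{ij}\|D_{ij}D_{kl}g\|^2=mt-t,\qquad
\sum_{i,j,k,l}w_{ij}\|D_{il}D_{kj}g\|^2=mM'-t.
\]
By the triangle inequality, the square roots of these sums differ by at most $(\sum_{a,b}w_a\|A_{ab}g\|^2)^{1/2}$. Adding $t$ under both roots only brings them closer, so
\begin{equation}\label{eq:hardy}
\big|\sqrt t-\sqrt{M'}\big|\le\Big(\frac1m\sum_{a,b}w_a\|A_{ab}g\|^2\Big)^{1/2}.
\end{equation}
Taking $w$ to be the indicator of one cell gives (a). If $g$ has degree at most $d$, the right side is at most $2\sqrt d$ by \eqref{eq:spec}, and this gives (b).

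In (c), $0\le nM_w-(n-2)M'\le n^2-(n-2)^2$. Since $M_w\le n$ and $n\ge4$, it follows that $|M'-M_w|\le4$. Thus $|\sqrt t-\sqrt{M_w}|\le2\sqrt d+2\le4\sqrt d$, and $|t-M_w|\le8\sqrt{dM_w}+16d$. This is (c) for $g=h$. The general case follows because a symmetric bilinear form has the same norm as its quadratic form.
\end{proof}

\subsection{The Random Transpositions Flow}

If $g$ has margins at most $\lambda,\mu$, then every entry on its support is at most $K$. So
\begin{equation}\label{eq:crude}
\|A_{ab}g\|^2\le4K^2\|g\|^2\le4\lambda_1\mu_1\|g\|^2\le4n\kappa\|g\|^2.
\end{equation}
This worst-case bound will be used only on terms that carry an extra factor $1/n$.

\begin{lemma}\label{lem:direct}
Let $u\in\HH_{\lambda,\mu}$ have degree at most $d$, where $d\ge1$. Then
\begin{enumerate}[(a)]
\item $\sum_{a,b}\|D_aA_{ab}u\|^2\lesssim\kappa nd^2\|u\|^2$,
\item $\sum_{a,b,c}\|D_bA_{ac}A_{ab}u\|^2\lesssim\kappa n^2d^2\|u\|^2$,
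\item $\sum_{a\sim b}\ip{A_{ab}u}{W_{ab}A_{ab}u}\lesssim\kappa nd\,(d+M_{22})\|u\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\|u\|=1$. Since $A_{ab}u$ has degree at most $d$, \eqref{eq:spec} gives
\begin{equation}\label{eq:twice}
\sum_{a,b}\|A_{ab}u\|^2\le4nd,\qquad\sum_{a,b,c,e}\|A_{ce}A_{ab}u\|^2\le16n^2d^2.
\end{equation}
The second bound also covers sub-sums such as $\sum_{a,b,c}\|A_{ac}A_{ab}u\|^2$.

\textbf{(a):} By Lemma \ref{lem:hardy}(a) and $M_a\le\kappa$, the sum is at most a constant times
\[
\kappa\sum_{a,b}\|A_{ab}u\|^2+\frac1n\sum_{a,b,c}\|A_{ac}A_{ab}u\|^2\lesssim\kappa nd+nd^2.
\]

\textbf{(b):} By Lemma \ref{lem:hardy}(a) and commutativity, the sum is at most a constant times
\[
\kappa\sum_{a,b,c}\|A_{ac}A_{ab}u\|^2+\frac1n\sum_{a,b,c,e}\|A_{ab}A_{be}A_{ac}u\|^2.
\]
In the second sum, remove $A_{ab}$ using \eqref{eq:crude}. This leaves $4\kappa\sum_{a,b,c,e}\|A_{be}A_{ac}u\|^2$. Now \eqref{eq:twice} applies to both terms.

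\textbf{(c):} Expanding $W_{ab}$ and using \eqref{eq:sym}, the sum equals
\[
2\sum_{a\sim b}\|A_{ab}u\|^2+4\sum_{a\sim b}\|D_aA_{ab}u\|^2+2\sum_{a\sim b}\|D_aD_bA_{ab}u\|^2.
\]
The first two terms have been bounded. For the third, apply Lemma \ref{lem:hardy}(a) to $D_a$, and then to $D_b$:
\begin{align*}
\sum_{a\sim b}\|D_aD_bA_{ab}u\|^2
&\lesssim\sum_{a\sim b}M_a\|D_bA_{ab}u\|^2+\frac1n\sum_{a,b,c}\|D_bA_{ac}A_{ab}u\|^2\\
&\lesssim\sum_{a\sim b}M_aM_b\|A_{ab}u\|^2+\frac\kappa n\sum_{a,b,c}\|A_{bc}A_{ab}u\|^2+\kappa nd^2,
\end{align*}
where the last term comes from (b). Opposite cells satisfy $M_aM_b\le M_{11}M_{22}$, and \eqref{eq:twice} finishes the proof.
\end{proof}

\begin{remark}
Lemma \ref{lem:direct}(c) alone leads to Theorem \ref{thm:main}(a) with $\max(1,M_{22})$ in place of $R$. This is sharp for equal margins, but loses a factor of order $k$ in Example \ref{ex:mixed}. The reason is that random transpositions use a cell in proportion to its count, while the Metropolis chain proposes all cells equally often. The next subsection redistributes the flow accordingly.
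\end{remark}

\subsection{A Determinant Identity}

\begin{lemma}
For all cells $a,b,c$,
\begin{equation}\label{eq:identity}
D_cA_{ab}=D_bA_{ac}+D_aA_{bc}-D_{b'}A_{a'c}-D_{a'}A_{b'c}-\Delta_{abc}.
\end{equation}
\end{lemma}

\begin{proof}
With $a=(i,j)$, $b=(k,l)$, $c=(r,s)$, put
\[
Y=D_{il}D_{ks}D_{rj}+D_{is}D_{kj}D_{rl}-D_{is}D_{kl}D_{rj}-D_{ij}D_{ks}D_{rl}.
\]
The first four terms on the right of \eqref{eq:identity} add up to $2D_cA_{ab}+Y$, and $\Delta_{abc}=D_cA_{ab}+Y$. Only commutativity is used, so the indices may coincide.
\end{proof}

The identity replaces one swap by four swaps through a chosen cell $c$. The error $\Delta_{abc}$ is controlled by \eqref{eq:spec}. The first application is for the heat-bath chain.

\begin{lemma}\label{lem:hb}
If $u\in\HH_{\lambda,\mu}$ has degree at most $d$, where $d\ge1$, then
\[
\sum_{a\sim b}\|A_{ab}^*A_{ab}u\|^2\lesssim\kappa nd^2\|u\|^2.
\]
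\end{lemma}

\begin{proof}
Take $\|u\|=1$. For $a\sim b$, the commutation relations give
\[
A_{ab}A_{ab}^*=A_{ab}^*A_{ab}+2+x_a+x_b+x_{a'}+x_{b'}.
\]
By \eqref{eq:sym}, the sum in the lemma therefore equals
\[
\sum_{a,b}\|A_{ab}^2u\|^2+2\sum_{a,b}\|A_{ab}u\|^2+4\sum_{a,b}\|D_aA_{ab}u\|^2.
\]
The last two terms are covered by \eqref{eq:twice} and Lemma \ref{lem:direct}(a). If $n\le4$, the first is covered by \eqref{eq:crude} and \eqref{eq:twice}. If $n\ge5$, apply \eqref{eq:identity} to $A_{ab}u$. By \eqref{eq:sym}, its first four terms have equal sums of squared norms, so
\[
(n-4)\sum_{a,b}\|A_{ab}^2u\|^2=\sum_{a,b,c}\|D_cA_{ab}^2u\|^2
\lesssim\sum_{a,b,c}\|D_bA_{ac}A_{ab}u\|^2+\sum_{a,b,c}\|A_{ab}\Delta_{abc}u\|^2.
\]
Both sums on the right are $\lesssim\kappa n^2d^2$: the first by Lemma \ref{lem:direct}(b), and the second by \eqref{eq:crude} and \eqref{eq:spec}.
\end{proof}

For the Metropolis chain, give the cell $c=(r,s)$ the weight
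\[
\theta_c=\begin{cases}\min(1,1/M_c)&\text{if }r,s\ge2,\\0&\text{otherwise,}\end{cases}
\]
so that $M_\theta=N$. The redistributed flow is defined by the operators
\[
G_{ac}=\theta_c\sum_{b:\,b\sim a}D_b^*D_cA_{ab}.
\]
If $u\in\HH_{\lambda,\mu}$ has degree at most $d\le N$, then Lemma \ref{lem:hardy}(b) and \eqref{eq:spec} give
\begin{equation}\label{eq:theta}
\sum_{a,b,c}\theta_c\|D_cA_{ab}u\|^2\lesssim Nnd\,\|u\|^2.
\end{equation}

\begin{lemma}\label{lem:reroute}
If $u\in\HH_{\lambda,\mu}$ has degree at most $d$, where $1\le d\le\min(N,M_{22})$, then
\[
\sum_{a\sim c}\ip{G_{ac}u}{W_{ac}G_{ac}u}\lesssim\kappa QN\,nd^2\|u\|^2.
\]
\end{lemma}

\begin{proof}
Write $p_i=\lambda_i/n$ and $q_j=\mu_j/n$, so that $Q=n(1-p_1)(1-q_1)$. Put
\[
V=np_1(1-p_1)q_1(1-q_1)=M_{11}Q/n.
\]
Fix opposite cells $a=(i,j)$ and $c=(r,s)$ with $r,s\ge2$. Let $g=G_{ac}u$ and $\sigma=(1-p_i)(1-q_j)$. The function $g$ is reduced, with total $n-2$ and degree at most $d+1$.

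First we bound the norm of $g$. The cells opposite to $a$ have total expected count $n\sigma\ge Q\ge N\ge d$. So Lemma \ref{lem:hardy}(b) gives $\sum_{b\sim a}\|D_bg\|^2\lesssim n\sigma\|g\|^2$. Applying Cauchy--Schwarz to $\|g\|^2=\theta_c\sum_{b\sim a}\ip{D_bg}{D_cA_{ab}u}$ yields
\begin{equation}\label{eq:gnorm}
\|g\|^2\lesssim\theta_c^2\,n\sigma\sum_b\|D_cA_{ab}u\|^2.
\end{equation}

Next we bound the weight. Expand $W_{ac}$, and apply Lemma \ref{lem:hardy}(b) to one cell at a time. Since $M_{is}M_{rj}=M_aM_c$,
\begin{align}
\ip g{W_{ac}g}&\lesssim\big[(M_a+d)(M_c+d)+(M_{is}+d)(M_{rj}+d)\big]\|g\|^2\notag\\
&=\big[2M_aM_c+d(M_a+M_c+M_{is}+M_{rj})+2d^2\big]\|g\|^2.\label{eq:gweight}
\end{align}
Every row satisfies $p_i(1-p_i)\le p_1(1-p_1)$, since the difference is $(p_1-p_i)(1-p_1-p_i)\ge0$. For $r\ge2$ we have $p_r\le1/2$, and so $p_r\le2p_1(1-p_1)$. The same holds for columns. Hence each of $\sigma M_a$, $\sigma M_c$, $\sigma M_{is}$, $\sigma M_{rj}$ is at most $4V$, and also $d\le M_{22}\le4V$. So $\sigma$ times the bracket in \eqref{eq:gweight} is at most $8VM_c+24Vd\le32Vd/\theta_c$.

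Combining this with \eqref{eq:gnorm} gives
\[
\ip g{W_{ac}g}\lesssim nVd\;\theta_c\sum_b\|D_cA_{ab}u\|^2.
\]
Now sum over $a$ and $c$, and use \eqref{eq:theta} and $nV\le\kappa Q$.
\end{proof}

\section{Relaxation Time}\label{sec:relax}

This section proves Theorem \ref{thm:main}. For the upper bounds, fix $f\in\HH_{\lambda,\mu}$ of mean zero, and let $u=\sum_{d\ge1}u_d$ solve $Lu=f$ as in \eqref{eq:inverse}.

\subsection{Upper Bound for the Heat-Bath Chain}

The function $E_{ab}f$ is unchanged by the swap at $(a,b)$, so $A_{ab}E_{ab}f=0$. Thus
\[
4\|f\|^2=4\ip f{Lu}=\sum_{a\sim b}\ip{f-E_{ab}f}{A_{ab}^*A_{ab}u}
\le\DHB(f)^{1/2}\Big(\sum_{a\sim b}\|A_{ab}^*A_{ab}u\|^2\Big)^{1/2}.
\]
By Lemmas \ref{lem:band} and \ref{lem:hb} and \eqref{eq:inverse}, the last sum is
\[
\lesssim\sum_d\kappa nd^2\|u_d\|^2\lesssim\frac\kappa n\|f\|^2.
\]
Hence $\|f\|^2\lesssim(\kappa/n)\DHB(f)$, and \eqref{eq:tauD} gives the upper bound in Theorem \ref{thm:main}(b). \qed

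\subsection{Upper Bound for the Metropolis Chain}

Let $0<\epsilon\le1/4$ be a universal constant, chosen at the end. The implied constants below do not depend on it. Set
\[
d_0=\epsilon\min(N,M_{22}),\qquad\Lambda=\frac{\kappa R}n.
\]
Write $f=f^-+f^+$ and $u=u^-+u^+$, where the first part contains the levels $d\le d_0$ and the second the levels $d>d_0$.

\paragraph{High Levels}
If $d>d_0$, then $M_{22}/d\le\epsilon^{-1}\max(1,M_{22}/N)\le R/\epsilon$, because $M_{22}\le Q$. By Lemmas \ref{lem:band} and \ref{lem:direct}(c) and \eqref{eq:inverse},
\[
\sum_{a\sim b}\ip{A_{ab}u^+}{W_{ab}A_{ab}u^+}\lesssim\sum_{d>d_0}\frac\kappa n\Big(1+\frac{M_{22}}d\Big)\|f_d\|^2\lesssim\frac\Lambda\epsilon\|f\|^2.
\]
Since $4\|f^+\|^2=\sum_{a\sim b}\ip{A_{ab}f}{A_{ab}u^+}$, inequality \eqref{eq:flow} gives
\begin{equation}\label{eq:high}
\|f^+\|^2\lesssim\big(\epsilon^{-1}\Lambda\,\DM(f)\big)^{1/2}\|f\|.
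\end{equation}

\paragraph{Low Levels}
If $d_0<1$ then $f^-=0$. So assume $d_0\ge1$, which implies $n\ge N\ge4$. Apply \eqref{eq:identity} to $f$, take the inner product with $\theta_cD_cA_{ab}u^-$, and sum over $a,b,c$. By \eqref{eq:sym}, the first four terms on the right contribute equally. Using \eqref{eq:number} on the left,
\[
\sum_{a,b}\ip{A_{ab}f}{X_\theta A_{ab}u^-}
=4\sum_{a\sim c}\ip{A_{ac}f}{G_{ac}u^-}-\sum_{a,b,c}\theta_c\ip{\Delta_{abc}f}{D_cA_{ab}u^-}.
\]
Since $\sum_{a,b}\ip{A_{ab}f}{A_{ab}u^-}=4\|f^-\|^2$, this can be written as
\begin{equation}\label{eq:lowid}
4N\|f^-\|^2=4\sum_{a\sim c}\ip{A_{ac}f}{G_{ac}u^-}-B_1(f,u^-)-B_2(f,u^-),
\end{equation}
where
\[
B_1(g,h)=\sum_{a,b}\ip{A_{ab}g}{(X_\theta-N)A_{ab}h},\qquad
B_2(g,h)=\sum_{a,b,c}\theta_c\ip{\Delta_{abc}g}{D_cA_{ab}h}.
\]

We claim that $B_1$ and $B_2$ are small. By Lemma \ref{lem:band}, both vanish on $(f_{d'},u_d)$ unless $|d-d'|\le6$. Suppose $1\le d\le d_0$ and $|d-d'|\le6$, so that $d'\le7d$ and $d\le N$. Lemma \ref{lem:hardy}(c), Cauchy--Schwarz and \eqref{eq:spec} give
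\[
|B_1(f_{d'},u_d)|\lesssim\sqrt{dN}\cdot nd\,\|f_{d'}\|\|u_d\|.
\]
Since $\theta_c\le1$, Cauchy--Schwarz with \eqref{eq:spec} and \eqref{eq:theta} gives
\[
|B_2(f_{d'},u_d)|\lesssim\sqrt{nd^2}\cdot\sqrt{Nnd}\;\|f_{d'}\|\|u_d\|.
\]
By \eqref{eq:inverse}, both are $\lesssim\sqrt{dN}\,\|f_{d'}\|\|f_d\|$. Summing over $d$ and $d'$, with $d\le\epsilon N$, shows that
\begin{equation}\label{eq:errors}
|B_1(f,u^-)|+|B_2(f,u^-)|\lesssim\sqrt\epsilon\,N\|f\|^2.
\end{equation}

For the main term of \eqref{eq:lowid}, Lemmas \ref{lem:band} and \ref{lem:reroute} and \eqref{eq:inverse} give
\[
\sum_{a\sim c}\ip{G_{ac}u^-}{W_{ac}G_{ac}u^-}\lesssim\frac{\kappa QN}n\|f\|^2=N^2\Lambda\|f\|^2.
\]
Use this in \eqref{eq:flow}, and divide \eqref{eq:lowid} by $4N$. With \eqref{eq:errors}, the result is
\begin{equation}\label{eq:low}
\|f^-\|^2\lesssim\big(\Lambda\,\DM(f)\big)^{1/2}\|f\|+\sqrt\epsilon\,\|f\|^2.
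\end{equation}

\paragraph{Conclusion}
Adding \eqref{eq:high} and \eqref{eq:low}, there is a universal $C_0\ge1$ such that
\[
\|f\|^2\le C_0\big(\epsilon^{-1}\Lambda\,\DM(f)\big)^{1/2}\|f\|+C_0\sqrt\epsilon\,\|f\|^2.
\]
Take $\epsilon=1/(4C_0^2)$. Then $\|f\|^2\le16C_0^4\Lambda\,\DM(f)$, and \eqref{eq:tauD} gives the upper bound in Theorem \ref{thm:main}(a). \qed

\subsection{Lower Bounds}\label{sec:lower}

Apply \eqref{eq:var} to the function $x_{11}$. The standard second moments of the Fisher--Yates distribution are
\begin{equation}\label{eq:moments}
\Var_\pi x_{ij}=\frac n{n-1}M_{ij}\Big(1-\frac{\lambda_i}n\Big)\Big(1-\frac{\mu_j}n\Big),\qquad
\E_\pi[x_ax_b]=\frac n{n-1}M_aM_b\quad(a\sim b).
\end{equation}
In particular, $\Var_\pi x_{11}=M_{11}Q/(n-1)$. The entry $x_{11}$ can change only when the chosen submatrix is spanned by $(1,1)$ and a cell $b=(k,l)$ with $k,l\ge2$. Sums below are over these cells $b$.

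\paragraph{Metropolis Chain}
Count each pair of adjacent tables from the one with the larger value of $x_{11}$. This gives
\[
\mathcal E(x_{11})\le\frac2{(IJ)^2}\sum_b\pi(x_{11}x_b\ge1).
\]
By Markov's inequality and \eqref{eq:moments},
\[
\pi(x_{11}x_b\ge1)\le\min\Big(1,\ M_b,\ \frac n{n-1}M_{11}M_b\Big)\le\frac n{n-1}\min(1,M_{11})\min(1,M_b),
\]
where the second step uses $M_b\le M_{11}$. Therefore
\[
\tM\ge\frac{(IJ)^2}{2n}\cdot\frac{M_{11}Q}{\min(1,M_{11})N}=\frac{(IJ)^2}{2n}\kappa R.
\]

\paragraph{Heat-Bath Chain}
Let $v_b$ be the expected conditional variance of $x_{11}$, given the entries outside the submatrix spanned by $(1,1)$ and $b$. Then $\mathcal E(x_{11})=4(IJ)^{-2}\sum_bv_b$. The conditioning fixes $x_{11}-x_b$, so
\[
v_b\le\Var_\pi x_b\le\frac n{n-1}M_b.
\]
Conditionally, the submatrix is a $2\times2$ Fisher--Yates table, with some total $s$. If $s\le1$ the conditional variance is zero. If $s\ge2$, then by \eqref{eq:moments} it is $1/s$ times the conditional mean of $x_{11}x_b$. Hence also
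\[
v_b\le\E_\pi[x_{11}x_b]=\frac n{n-1}M_{11}M_b.
\]
Thus $\sum_bv_b\le\frac n{n-1}\min(1,M_{11})Q$, and $\tH\ge(IJ)^2\kappa/(4n)$. This completes the proof of Theorem \ref{thm:main}. \qed

\begin{remark}
The constant in the lower bound for $\tM$ is best possible. For $\lambda=\mu=(1^n)$, the Metropolis chain is random transpositions slowed by a factor of $n^2$. So $\tM=n^3/2$, while $\kappa=R=1$.
\end{remark}

\begin{remark}
No other reversible rule for updating a uniformly chosen submatrix can beat the order in Theorem \ref{thm:main}(b). Suppose the resampling step in Definition \ref{def:chains} is replaced by a $\pi$-reversible kernel $P_{ab}$ that changes only the chosen submatrix. Then $P_{ab}E_{ab}=E_{ab}$, so $\ip f{f-P_{ab}f}\le2\|f-E_{ab}f\|^2$. The resulting chain has relaxation time at least $\tH/2\ge(IJ)^2\kappa/(8n)$.
\end{remark}

\section{Further Directions}\label{sec:future}

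\subsection{Mixing Time}

Theorem \ref{thm:main} does not determine the total variation mixing time from the worst starting table, which can be much larger. For $k\times k$ tables with all margins $k$, we have $\tM\asymp k^2$. Starting from the diagonal table, however, $x_{11}$ must fall from $k$ to order $1$. Each Metropolis step changes it by at most $1$, and does so with probability at most $4/k^2$. So the mixing time is at least of order $k^3$. A formula for the mixing time valid for all margins would be of interest, as would the best constant $C$, which we have not tried to find.

\subsection{Other Distributions}

Theorem 5.4(a) of \cite{Simper} compares two chains with uniform stationary distribution, and it is not treated here. The proof above relies on Lemma \ref{lem:spec}, which is specific to the Fisher--Yates distribution. For the uniform distribution, and for log-linear models on multi-way tables, one can ask when linear statistics still determine the relaxation time up to a constant factor.

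\begin{thebibliography}{99}

\bibitem{BK} F.~Barthe and B.~Klartag. Spectral gaps, symmetries and log-concave perturbations. \emph{Bull. Hellenic Math. Soc.}, 64:1--31, 2020.

\bibitem{BCDP} A.-S. Boudou, P.~Caputo, P.~Dai Pra, and G.~Posta. Spectral gap estimates for interacting particle systems via a Bochner-type identity. \emph{J. Funct. Anal.}, 232:222--258, 2006.

\bibitem{CDGJM} M.~Cryan, M.~Dyer, L.~A. Goldberg, M.~Jerrum, and R.~Martin. Rapidly mixing Markov chains for sampling contingency tables with a constant number of rows. \emph{SIAM J. Comput.}, 36:247--278, 2006.

\bibitem{DG} P.~Diaconis and A.~Gangolli. Rectangular arrays with fixed margins. In \emph{Discrete Probability and Algorithms}, pages 15--41. Springer, 1995.

\bibitem{DSC} P.~Diaconis and L.~Saloff-Coste. Comparison theorems for reversible Markov chains. \emph{Ann. Appl. Probab.}, 3:696--730, 1993.

\bibitem{DSh} P.~Diaconis and M.~Shahshahani. Generating a random permutation with random transpositions. \emph{Z. Wahrsch. Verw. Gebiete}, 57:159--179, 1981.

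\bibitem{DSt} P.~Diaconis and B.~Sturmfels. Algebraic algorithms for sampling from conditional distributions. \emph{Ann. Statist.}, 26:363--397, 1998.

\bibitem{EFP} D.~Ellis, E.~Friedgut, and H.~Pilpel. Intersecting families of permutations. \emph{J. Amer. Math. Soc.}, 24:649--682, 2011.

\bibitem{FQW} W.~Fu, Q.~Qin, and G.~Wang. Spectral gap for the binary fixed-margin swap chain. arXiv:2606.22636, 2026.

\bibitem{Howe} R.~Howe. Remarks on classical invariant theory. \emph{Trans. Amer. Math. Soc.}, 313:539--570, 1989.

\bibitem{Ingram} R.~E. Ingram. Some characters of the symmetric group. \emph{Proc. Amer. Math. Soc.}, 1:358--369, 1950.

\bibitem{KBM} A.~Kortchemski, A.~Bu\v{s}i\'c, and L.~Massouli\'e. Macroscopic cutoff for a constrained switch chain. arXiv:2612.19353, 2026.

\bibitem{LP} D.~A. Levin and Y.~Peres. \emph{Markov Chains and Mixing Times}. American Mathematical Society, second edition, 2017.

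\bibitem{MMO} T.~Matsui, Y.~Matsui, and Y.~Ono. Random generation of $2\times\dots\times2\times J$ contingency tables. Technical Report METR 2003-03, University of Tokyo, 2003.

\bibitem{Shen} J.~Shen. The cutoff profile for random transpositions on repeated cards in the full range of parameters. arXiv:2604.23890, 2026.

\bibitem{Simper} M.~Simper. Random transpositions on contingency tables. arXiv:2208.10700, 2022.

\bibitem{TY} K.~Tikhomirov and P.~Youssef. Sharp Poincar\'e and log-Sobolev inequalities for the switch chain on regular bipartite graphs. \emph{Probab. Theory Related Fields}, 185:89--184, 2023.

\end{thebibliography}

\end{document}
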